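# The optimal exponent of regret testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many test periods regret testing needs to reach an ε-Nash equilibrium. Consider any rule under which players drop mixed actions whose regret exceeds ε and replace them by pure actions or by independent draws from fixed distributions, which may depend on their own payoffs. With $N\ge2$ players and $m\ge 2$ actions each, every such rule needs $(c/(m^3\epsilon))^{d}$ periods on a set of games of positive measure, where $d=N(m-1)$. Conversely, a variant of regret testing settles at an ε-equilibrium of every such game within $(C/\epsilon)^d$ periods, at any fixed confidence level, even if players observe only their own actions and payoffs. We also show that the experimental regret testing of Germano and Lugosi can be tuned, for all finite games at once, from ε and the numbers of players and actions. The time bound in this last result is much weaker.

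**Keywords** Regret testing; Random search; Rates of convergence; Uncoupled dynamics; Satisficing paths. *JEL Classification* C72, C73, D83.

## 1 Introduction

We prove a lower bound on the time that regret testing takes to find an approximate Nash equilibrium, and we construct a procedure whose time has the same exponent in the worst case. Neither bound involves constants that depend on the payoffs.

Regret testing is due to Foster and Young [6], who analyzed it for two players. A player holds a mixed action for a long period, measures its regret, and draws a new mixed action if the regret is too large. Germano and Lugosi [7] add experimentation and treat generic games with any number $N$ of players. Their Proposition 1 gives an ε-equilibrium with high probability after $O((1/\epsilon)^C)$ rounds. They point out two limitations. The exponent produced by their proof depends on the game and is at least proportional to the total number $K$ of actions. The parameters of the rule also depend on the game, so players who know only their own payoffs cannot set them.

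This raises two questions. How small can the exponent be made by a better choice of the search distribution, or by a better policy on when to search? And is the dependence on the game necessary?

Several other procedures search at random for an equilibrium; see Hart and Mas-Colell [10], Young [16], and Babichenko [2]. For a fixed accuracy and a fixed number of actions per player, the sampling theorem of Babichenko, Barman, and Peretz [3] reduces the search to $\exp(O(N\log\log N))$ candidates. Yongacoglu, Arslan, Pavel, and Yüksel [14] show that every finite game has a short path to equilibrium along which exact best responders do not move. Regret testing has a positive threshold, and for that case such paths are constructed in [15] for two-player and symmetric games.

As for lower bounds, Hart and Mansour [9] and Babichenko and Rubinstein [4] show that uncoupled procedures need time exponential in $N$. Their method, communication complexity, cannot give a power of $1/\epsilon$, since $O(\log(1/\epsilon))$ bits per payoff describe a game accurately enough. Daskalakis and Papadimitriou [5] bound the success probability of oblivious sampling in two-player games. Regret testers are not oblivious: some players keep their actions while others search, so an equilibrium might be assembled piece by piece.

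Theorem 1 shows that this does not help in the worst case. When all players have the same number of actions, no search distributions achieve an exponent below $K-N$. Theorem 2 attains the exponent $K-N$ in every finite game. For a fixed number of actions per player the bounds agree up to the constant in the base, uniformly in $N$ and ε. Theorem 3 returns to the unmodified rule of [7] and gives guarantees that hold for all games of a given size at once. It rests on a fixed point argument in the space of paths.

Section 2 fixes notation. Section 3 states two properties of approximate equilibria. Sections 4–6 present the three theorems, and the proofs are collected in Section 7.

## 2 Preliminary definitions

Player $i\in\{1,\dots,N\}$ has $K_i\ge2$ pure actions, a simplex $\Sigma_i$ of mixed actions, and a payoff function $\gamma^i$ with values in $[0,1]$. The *size* of the game is $(K_1,\dots,K_N)$. Put
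$$K=\sum_iK_i,\qquad \kappa=\prod_iK_i,\qquad d=K-N .$$
Thus $d$ is the dimension of $\Sigma=\prod_i\Sigma_i$. Let μ be the uniform probability measure on Σ. The regret of player $i$ and the set of ε-equilibria are
$$r^i(\sigma)=\max_k\gamma^i(k,\sigma^{-i})-\gamma^i(\sigma),\qquad \mathcal N_\epsilon=\{\sigma: r^i(\sigma)\le\epsilon\text{ for all }i\}.$$
Throughout, $0<\epsilon<1$.

Play is divided into periods $n=1,2,\dots$, and a profile $\sigma_n$ is used in all rounds of period $n$. If a period at σ consists of rounds with pure profiles $s_1,\dots,s_T$, the empirical regret is
$$\hat r^i=\max_k\frac1T\sum_{t=1}^T\big(\gamma^i(k,s_t^{-i})-\gamma^i(s_t)\big).$$
By Hoeffding's inequality [11],
$$\mathbb P\{\hat r^i\le r^i(\sigma)-\delta\}\le e^{-T\delta^2/2},\qquad \mathbb P\{\hat r^i\ge r^i(\sigma)+\delta\}\le K_ie^{-T\delta^2/2}.\tag{1}$$

**Definition 1** ([7]). In *experimental regret testing* with parameters $(T,\rho,\lambda)$, periods have $T$ rounds and the initial actions are uniform. After a period, player $i$ *fails* if $\hat r^i\ge\rho$. A player who fails redraws uniformly from $\Sigma_i$. Any other player redraws with probability λ and otherwise keeps its action.

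The lower bound applies to a much larger class.

**Definition 2.** A *regret tester* assigns to each player a distribution $\nu_i$ on $\Sigma_i$, which may depend on ε, on the size of the game and, measurably, on $\gamma^i$. Let $\xi^i_n\sim\nu_i$ be independent over all $i$ and $n$. In period $n$, player $i$ does one of the following:

- it adopts $\xi_n^i$;
- it adopts a pure action;
- if $n\ge2$, it keeps $\sigma_{n-1}^i$.

The choice among these options is unrestricted. It may depend on the whole game, the whole history, and even future draws. Keeping an action is an *ε-mistake* if $r^i(\sigma_{n-1})>\epsilon$.

Experimental regret testing belongs to this class. If $\rho<\epsilon$, then by (1) it makes an ε-mistake in the first $n$ periods with probability at most $nNe^{-T(\epsilon-\rho)^2/2}$.

## 3 Properties of approximate equilibria

The analysis in [7] needs $\mathcal N_\epsilon$ to be large enough and to be reachable in $N$ steps. Both facts are derived there from genericity (Lemmas 5 and 3). The following versions hold in every game.

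**Lemma 1.** *Every game satisfies $\mu(\mathcal N_\epsilon)\ge\epsilon^d$.*

Equality holds when each player earns 1 from its first action and 0 from all others.

For $0\le\alpha<1/K$, let $\Sigma_i^\alpha$ consist of the mixed actions all of whose coordinates are at least α, and let $\Sigma^\alpha=\prod_i\Sigma_i^\alpha$.

**Lemma 2.** *Let $a_t<b_t$ and $K\alpha<b_t$ for $t=0,\dots,N$. For every game and every $\sigma\in\Sigma^\alpha$ there are $t\le N$ and profiles $z_0=\sigma,z_1,\dots,z_t$ in $\Sigma^\alpha$ such that $z_t\in\mathcal N_{b_t}$ and, for all $i$ and all $s<t$,*
$$z_{s+1}^i\ne z_s^i\quad\Longrightarrow\quad r^i(z_s)>a_s .$$

**Remark.** (SATISFICING PATHS). Take $\alpha=0$ and constant thresholds $0<a<b$. From any profile, a $b$-equilibrium can then be reached in $N$ steps without ever moving a player whose regret is at most $a$. This extends the theorem of [14] to positive thresholds, with an arbitrarily small slack $b-a$.

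The number $N$ cannot be lowered. Suppose that players have two actions, player 1 earns 1 from its second action, and player $i+1$ earns 1 from matching player $i$, all other payoffs being 0. Start with everyone at the first action. For $b\le1/8$, every $b$-equilibrium gives each second action probability at least $3/4$, and player $i+1$ cannot move until player $i$ has moved.

## 4 A lower bound for all regret testers

**Theorem 1.** *Let there be $N\ge2$ players with $m\ge2$ actions each, so that $d=N(m-1)$. For every ε and every regret tester there is a set of games of positive Lebesgue measure in which, for all $n$,*
$$\mathbb P\{\text{periods }1,\dots,n\text{ contain a visit to }\mathcal N_\epsilon\text{ and no }\epsilon\text{-mistake}\}\le 3nN\,(2^{16}m^3\epsilon)^d .$$

For this event to have probability $1/2$, one therefore needs $n\ge(c/(m^3\epsilon))^d$, where $c>0$ is an absolute constant. Since almost every game is generic in the sense of [7], restricting attention to generic games does not help.

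**Remark.** (SCOPE). Some restriction on the rules is unavoidable, since players who observe each other's actions can transmit their payoff tables. Definition 2 excludes rules that compute their mixed actions from such messages. It also excludes search distributions that shrink around earlier actions, as in the localized procedure of [7].

## 5 Convergence with the optimal exponent

In the next procedure, a dissatisfied player postpones its new draw until the end of an epoch and plays random pure actions in the meantime. By multilinearity, this draws into the search every player whom the eventual draw could upset. A second device deals with regrets too close to the threshold for a test to classify. The use of two moods is borrowed from Young [16].

**Definition 3.** REGRET TESTING WITH PROBING has parameters $\rho,\delta,\beta,H$ and $(T_n)$. Period $n$ has $T_n$ rounds, and periods are grouped into epochs of $H$ periods.

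1. Each player draws a *standing action* uniformly from $\Sigma_i$, sets its *tolerance* $\rho_i$ to ρ, and is *calm*.
2. In each period, a calm player uses its standing action. A *restless* player draws a pure action uniformly and uses it throughout the period.
3. After the period, each calm player computes $\hat r^i$.
   - (a) If $\hat r^i<\rho_i$, nothing changes.
   - (b) If $\rho_i\le\hat r^i<\rho_i+2\delta$, it tosses a coin. On heads, which has probability $1-\beta$, it raises $\rho_i$ by $2\delta$. On tails it becomes restless.
   - (c) If $\hat r^i\ge\rho_i+2\delta$, it becomes restless.
4. At the end of an epoch, each restless player repeats step 1.

Given ε and an error probability $\eta\in(0,1)$, put
$$\beta=\frac{\eta}{4N},\quad H=\Big\lceil\frac{2N\kappa}\beta\Big\rceil,\quad M=\Big\lceil2\Big(\frac4\epsilon\Big)^d\log\frac4\eta\Big\rceil,\quad L=\Big\lceil\frac1\beta\log\frac{4NM}\eta\Big\rceil,$$
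$$\rho=\frac\epsilon2,\qquad\delta=\frac\epsilon{4L},\qquad T_n=\Big\lceil\frac2{\delta^2}\log\frac{16Kn^2}\eta\Big\rceil .$$
These numbers depend only on ε, η and the size of the game.

**Theorem 2.** *In every game, with probability at least $1-\eta$, regret testing with probing never makes an ε-mistake and plays one fixed ε-equilibrium in all periods after the first*
$$HM\le\frac{27N^2}{\eta}\,\log\frac4\eta\cdot\Big(\frac8\epsilon\Big)^d .$$

The procedure is a regret tester in the sense of Definition 2, so Theorem 1 shows that the exponent $d$ is optimal in that class. Each of the first $HM$ periods has at most $\epsilon^{-2}\,\mathrm{poly}(K,1/\eta,\log(1/\epsilon))$ rounds.

The result carries over to the unknown game model of [6, 7], provided the parameters are set from the size of the game.

**Corollary 1.** *Suppose that players observe only their own actions and realized payoffs. There is a version of the procedure, with $T_n=\lceil512K^2N^2\delta^{-4}\log(16Kn^2/\eta)\rceil$, that in every game, with probability at least $1-\eta$, plays one fixed ε-equilibrium in all periods after the first $HM$.*

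## 6 Experimental regret testing in arbitrary games

We now leave Definition 1 unchanged.

**Theorem 3.** *Consider experimental regret testing with $\rho=\epsilon/2$.*

*(a) Let $T\ge128\epsilon^{-2}\log(2N)$ and $0\le\lambda\le1$. In every game and from every profile, the process visits $\mathcal N_\epsilon$ within $N$ steps with probability at least $(\epsilon/(32N))^{Nd}$.*

*(b) There is a $T_0$, depending only on ε and the size of the game, with the following property. If $T\ge T_0$ and $0<\lambda\le e^{-T}$, then in every game of that size*
$$\mathbb P\{\sigma_n\notin\mathcal N_\epsilon\}\le\epsilon\qquad\text{for all }n\ge1+\lambda^{-N}\log(2/\epsilon).$$

Part (a) bounds the expected number of steps to the first visit by $N(32N/\epsilon)^{Nd}$. It includes Foster and Young's case $\lambda=0$.

**Remark.** (UNCOUPLEDNESS). Part (b) gives the conclusion of Proposition 1 of [7] without genericity, and with parameters that require no knowledge of any payoff. The price is that λ is tied to $T$ and that our $T_0$ is very large. We do not claim a polynomial time bound in (b).

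## 7 Proofs

**Proof of Lemma 1.** We construct a map that does not expand volume and under which the image of a subset of $\mathcal N_\epsilon$ covers the interior of εΣ. For player $i$ at the profile σ, write
$$u_k=\gamma^i(k,\sigma^{-i}),\qquad v=\gamma^i(\sigma),\qquad\theta=\min\{1,(1-\epsilon)/v\},$$
with $\theta=1$ if $v=0$. Define the Lipschitz map Ψ by
$$\Psi^i_k(\sigma)=\sigma^i_k\big(\epsilon-\theta(u_k-v)\big),$$
and note that $\sum_k\Psi_k^i=\epsilon$. (For $\theta=1$, the equation $\Psi(\sigma)=\epsilon p$ is the first-order condition of a logarithmically perturbed game, a device of Harsanyi [8].)

Let $O$ be the set where all $\Psi_k^i$ are positive. It lies in the interior of Σ. It also lies in $\mathcal N_\epsilon$: if $\theta=1$ then $u_k-v<\epsilon$ on $O$, and if $\theta<1$ then $v>1-\epsilon$.

For $p$ in the interior of Σ, the map $\sigma\mapsto\sigma-\Psi(\sigma)+\epsilon p$ sends Σ into itself, because $1-\epsilon-\theta v\ge0$. By Brouwer's theorem, $\Psi(\sigma)=\epsilon p$ for some σ, which must lie in $O$. By the area formula, it now suffices to show that $|\det D\Psi|\le1$ almost everywhere on $O$.

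Write tangent vectors at σ as $(\sigma_k^jh^j(k))_{j,k}$, where $h^j$ has mean zero under $\sigma^j$, and give them the squared norm $\sum_j\mathbb E_{\sigma^j}(h^j)^2$. The determinant of an endomorphism does not depend on the norm. By the arithmetic-geometric mean inequality for the squared singular values, it is enough that the squared Hilbert–Schmidt norm of $D\Psi$ be at most $d$. We show that the rows of player $i$ contribute at most $K_i-1$, and we drop the index $i$.

Let $s^{-i}\sim\sigma^{-i}$, $X_k=\gamma^i(k,s^{-i})$ and $Y=\sum_k\sigma_kX_k$. In each of the two cases below, the derivative of $\Psi_k/\sigma_k$ in an opponent's direction $h^j$ has the form $\mathbb E[Z_kh^j(s^j)]$. Mean-zero functions of different players' actions are orthogonal. By Bessel's inequality, the off-diagonal blocks therefore contribute at most $\sum_k\sigma_k\mathbb EZ_k^2$ in total. Since $v$ is a polynomial, one of the two cases applies at almost every point.

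*Case 1: $v\le1-\epsilon$ near σ.* Put $a_k=\epsilon+v-u_k\in(0,1-u_k]$. The diagonal block is $h\mapsto ah-\mathbb E_\sigma(ah)$, the compression of multiplication by $a$ to mean-zero functions. It is symmetric with eigenvalues in $[0,1]$. Its squared norm is thus at most its trace,
$$\sum_k(1-\sigma_k)a_k\le K_i-1-\sum_k(1-\sigma_k)u_k .$$
Here $Z_k=Y-X_k$. Since $(X_k-X_l)^2\le X_k+X_l$,
$$\sum_k\sigma_k\mathbb EZ_k^2=\sum_{k<l}\sigma_k\sigma_l\,\mathbb E(X_k-X_l)^2\le\sum_k\sigma_k(1-\sigma_k)u_k .$$
The total is at most $K_i-1$.

*Case 2: $v>1-\epsilon$.* Now $\Psi_k=\sigma_k(1-\theta u_k)$. The diagonal block is $I-\theta A$, where $Ah=uh-u\,\mathbb E_\sigma(uh)/v$. The operator $A$ is symmetric and vanishes on constants, and $0\le A\le I$ by the Cauchy–Schwarz inequality and $u\le 1$. With $\tau_k=\sigma_ku_k/v$, its trace is $S=\sum_ku_k(1-\tau_k)$. The diagonal block thus contributes at most $K_i-1-\theta S$. Next,
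$$Z_k=\theta\Big(\frac{u_k}vY-X_k\Big)=\theta\Big(\frac{u_k}vW_k-(1-\tau_k)X_k\Big),\qquad W_k=\sum_{l\ne k}\sigma_lX_l .$$
We have $0\le W_k\le1-\sigma_k$ and $\mathbb EW_k=v(1-\tau_k)$. Dropping the nonpositive cross term gives
$$\sigma_k\mathbb EZ_k^2\le\theta^2u_k(1-\tau_k)\big[\tau_k(1-\sigma_k)+\sigma_k(1-\tau_k)\big]\le\theta u_k(1-\tau_k).$$
These terms sum to at most $\theta S$, so the total is again at most $K_i-1$. □

**Proof of Lemma 2.** Put $z_0=\sigma$. We define a continuous map from the set of sequences $(z_1,\dots,z_N)\in(\Sigma^\alpha)^N$ to itself, one player at a time.

Fix $i$ and let $R_t(x)=r^i(x,z_t^{-i})$, which is affine in $x$. Let $\Pi_t$ be the Euclidean projection onto the convex set $\{x\in\Sigma_i^\alpha:R_t(x)\le b_t\}$. Some point of $\Sigma_i^\alpha$ has regret at most $K\alpha<b_t$. Hence this set varies continuously with $z_t$, and $\Pi_t(x)$ is continuous in $(x,z_t)$.

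Going backward in time, define
$$y_{N+1}=\sigma^i,\qquad y_t=\Pi_t(y_{t+1})\quad(t=N,\dots,1).$$
Then $R_t(y_t)\le b_t$, with equality whenever $y_t\ne y_{t+1}$.

Let $\varphi_t:\mathbb R\to[0,1]$ be continuous, equal to 0 on $(-\infty,a_t]$ and to 1 on $[b_t,\infty)$. Going forward in time, define
$$x_0=\sigma^i,\qquad x_{t+1}=x_t+\varphi_t(R_t(x_t))\,(y_{t+1}-x_t)\quad(t=0,\dots,N-1).$$
The sequence $(x_1,\dots,x_N)$ is player $i$'s component of the map. It has two properties.

(i) If $x_{t+1}\ne x_t$, then $R_t(x_t)>a_t$. This is immediate.

(ii) At most one $t\in\{0,\dots,N\}$ has $R_t(x_t)>b_t$. Indeed, if this happens at some $t<N$, then $x_{t+1}=y_{t+1}$. Moreover, $x_s=y_s$ implies $x_{s+1}=y_{s+1}$, because either $y_{s+1}=y_s$ or $R_s(y_s)=b_s$. So $R_s(x_s)=R_s(y_s)\le b_s$ for all $s>t$.

By Brouwer's theorem the map has a fixed point, at which $R_t(x_t)=r^i(z_t)$. There are $N+1$ times, and by (ii) each of the $N$ players exceeds the bound at no more than one of them. Hence $z_t\in\mathcal N_{b_t}$ for some $t$, and (i) gives the remaining assertion. □

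**Proof of Theorem 1.** We may assume $2^{16}m^3\epsilon<1$. The games are cyclic, in the manner of Jordan's example [12], and player indices are taken modulo $N$.

*The games.* Let $e_i=1$ for $i<N$ and $e_N=-1$. Draw independent *targets* $x^i$ uniformly from the mixed actions whose coordinates are all at least $1/(2m)$. Set
$$\gamma^i(s)=\frac12+\frac{e_i}4\Big(\mathbb I_{s^{i+1}=s^i}-x^{i+1}_{s^i}\Big)+U_{i,s},$$
where the $U_{i,s}$ are independent and uniform on $[-\epsilon/2,\epsilon/2]$. Put $\Delta=32m^2\epsilon$, which is less than $1/(4m)$. Call a mixed action of player $i$ *near* if its $L_\infty$ distance from $x^i$ is at most Δ, and *far* otherwise. Pure actions are far.

A fixed mixed action is near with probability at most
$$(2\Delta)^{m-1}\,2^{m-1}(m-1)!\le(128m^3\epsilon)^{m-1}.$$
Put $p=9(128m^3\epsilon)^{m-1}$, so that $p\le1/54$. Let $B_i$ be the event that $\nu_i$ gives the near actions mass greater than $p$. Since $\gamma^i$ is independent of $x^i$, Markov's inequality gives $\mathbb P(B_i)\le1/9$.

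The event $B_i$ is determined by $x^i$, $x^{i+1}$ and the $U_{i,s}$, so it is independent of the family of all other $B_j$ with $j\ne i\pm1$. The Lovász local lemma [1] says that events of probability at most $q$, each independent of all but $D$ of the others, are simultaneously avoided with positive probability if $eq(D+1)\le1$. This applies with $q=1/9$ and $D=2$. By Fubini's theorem, there are targets for which no $B_i$ occurs on a set of perturbations $U$ of positive measure. Fix one of the resulting games.

*Two properties of the game.* Write $z^i=\sigma^i-x^i$. Suppose that $r^i(\sigma)\le\epsilon$ and $\sigma^{i+1}$ is far. The coordinates of $z^{i+1}$ sum to zero, so $\max_ke_iz_k^{i+1}>32m\epsilon$. Without the perturbation, action $k$ earns $1/2+e_iz_k^{i+1}/4$ and the regret is at most $2\epsilon$. The actions with $e_iz_k^{i+1}\le0$ therefore have total weight less than $1/(4m)$ under $\sigma^i$. Thus
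$$e_iz_k^{i+1}\le0\quad\Longrightarrow\quad z_k^i<-\frac1{4m}.\tag{2}$$
At least one $k$ satisfies the premise, so $\sigma^i$ is far. This proves the first of the following statements.

(A) If $r^i(\sigma)\le\epsilon$ and $\sigma^i$ is near, then $\sigma^{i+1}$ is near.

(B) If $\sigma\in\mathcal N_\epsilon$, then every $\sigma^i$ is near.

For (B), if one action were far, all would be far by (A). Choose $k$ with $z^1_k\ge0$. Then (2) gives in turn $z_k^N<0$, $z_k^{N-1}<0,\dots,z_k^1<0$, a contradiction.

*The dynamics.* Call $(i,t)\in\mathbb Z_N\times\{1,\dots,n\}$ *lucky* if $\xi_t^i$ is near. Sites are lucky independently, each with probability at most $p$. Suppose that no ε-mistake occurs. If $\sigma_t^i$ is near and $(i,t)$ is not lucky, then the action was kept. By (A), both $\sigma_{t-1}^i$ and $\sigma_{t-1}^{i+1}$ are then near. The near sites are thus dominated by Stavskaya's process, and we adapt Toom's contour argument [13] to the cylinder.

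Consider walks with three kinds of steps:

- *right*, $(i,t)\to(i+1,t)$, allowed only from a lucky site;
- *down*, $(i,t)\to(i,t-1)$;
- *up*, $(i,t)\to(i-1,t+1)$.

If $\sigma_t^i$ is near, there is a walk from $(i,t)$ to $(i+1,t)$ with net horizontal displacement 1. This follows by induction on $t$. If the site is lucky, step right. Otherwise step down, follow the walks for $(i,t-1)$ and $(i+1,t-1)$, and step up.

By (B), a visit to $\mathcal N_\epsilon$ yields a closed walk with displacement $N$. Decompose it into simple cycles. Their displacements are multiples of $N$, so one has displacement at least $N$. Suppose this cycle has $\ell$ right steps and $j$ up steps, and hence $j$ down steps. Then $\ell-j\ge N$, so its length is at most $3\ell-2N$. Its right steps start from $\ell$ distinct lucky sites. Summing over starting sites and step sequences, such a cycle exists with probability at most
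$$nN\sum_{\ell\ge N}\frac32\,3^{3\ell-2N}p^\ell\le3nN(3p)^N\le3nN(2^{16}m^3\epsilon)^d .\qquad\square$$

**Proof of Theorem 2.** Modify the process by replacing any empirical regret that differs from the true regret by δ or more with the true regret. By (1), a replacement ever occurs with probability at most $\sum_n\eta/(8n^2)<\eta/4$. We analyze the modified process. We may suppose that each player reads its coins and its standing actions from independent sequences drawn in advance.

Let $J$ be the set of restless players at the start of a period, and let $\sigma^{-J}$ be the standing actions of the others. Call the period *closed* if
$$r^i(s^J,\sigma^{-J})<\rho_i+\delta\quad\text{for all }i\notin J\text{ and all pure profiles }s^J.\tag{3}$$
The regret is a maximum of multilinear functions, so (3) then holds for all mixed profiles of $J$ as well.

In a period that is not closed, a violating profile is played with probability at least $1/\kappa$. Some calm player then has $\hat r^i\ge\rho_i$, and it becomes restless with probability at least β. The set $J$ grows at most $N$ times in an epoch. Given the past, the expected number of periods of an epoch that are not closed is therefore at most $N\kappa/\beta\le H/2$. So the epoch contains a closed period with probability at least $1/2$.

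Condition on the history at the start of the first closed period of the epoch, and fix $J$ and $\sigma^{-J}$ at that moment. Consider two events.

- $E_1$: the next standing actions of the players in $J$ form an $(\epsilon/4)$-equilibrium of the game among them induced by $\sigma^{-J}$. This holds vacuously if $J$ is empty.
- $E_2$: the next unused coin of every player outside $J$ is heads.

These events are conditionally independent. Lemma 1 gives $\mathbb P(E_1)\ge(\epsilon/4)^d$, and $\mathbb P(E_2)\ge1-N\beta=1-\eta/4$.

Call the epoch *successful* if it has a closed period and $E_1$ occurs. Success is determined by the end of the epoch, and its probability given earlier epochs is at least $(\epsilon/4)^d/2$. One of the first $M$ epochs is thus successful, except with probability $\eta/4$. By the conditional independence, the probability that there is a first successful epoch and its event $E_2$ fails is at most $\eta/4$.

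Suppose that $E_1$ and $E_2$ both occur. As long as the players outside $J$ are calm, (3) keeps their empirical regrets below $\rho_i+2\delta$, where $\rho_i$ is the tolerance in (3). Each of them therefore tosses at most one more coin, gets heads, and passes all later tests. None ever becomes restless. After the epoch, the players in $J$ have empirical regrets below $\epsilon/4+\delta\le\rho$. Hence the profile never changes again.

It remains to bound the tolerances. A given standing action receives $L$ raises with probability at most $(1-\beta)^L\le\eta/(4NM)$. So, except with probability $\eta/4$, none of the first $M$ standing actions of any player does. Outside the exceptional events listed so far, any later standing action receives no raise at all. All tolerances then stay at most $\rho+2(L-1)\delta=\epsilon-2\delta$.

An action is kept only if its empirical regret is below the updated tolerance, so its true regret is below $\epsilon-\delta$. Thus there is no ε-mistake, and the final profile lies in $\mathcal N_{\epsilon-\delta}$. The four exceptional events have total probability at most η. The bound on $HM$ follows from $H\le9N^2\kappa/\eta$, $M\le3(4/\epsilon)^d\log(4/\eta)$ and $\kappa\le2^d$. □

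**Proof of Corollary 1.** Let $\omega=\delta/(8N)$. When Definition 3 prescribes $\sigma^i$, the player uses the mixture $\tilde\sigma^i$ that gives weight $1-\omega$ to $\sigma^i$ and weight ω to the uniform distribution. It computes
$$\hat u_k=\frac1{T_n}\sum_t\frac{\mathbb I_{s^i_t=k}\,\gamma^i(s_t)}{\tilde\sigma^i_k},\qquad\hat r^i=\max_k\hat u_k-\sum_k\sigma_k^i\hat u_k .$$
The summands lie in $[0,K/\omega]$, and their mean is within $N\omega=\delta/8$ of $\gamma^i(k,\sigma^{-i})$. By Hoeffding's inequality, all $K$ estimates are within $\delta/4$ of their means, except with probability $\eta/(8n^2)$. In that case $|\hat r^i-r^i(\sigma)|<\delta$ for all $i$.

The preceding proof used nothing else about the tests. The prescribed profile therefore settles in $\mathcal N_{\epsilon-\delta}$, and the mixing changes regrets by at most $2N\omega<\delta$. □

**Proof of Theorem 3.** For $z\in\Sigma^\alpha$ and $\zeta\in(0,1)$, put
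$$V_i(z)=(1-\zeta)z^i+\zeta\Sigma_i^\alpha,\qquad V(z)=\prod_iV_i(z).$$
Then $z\in V(z)\subset\Sigma^\alpha$, and regrets on $V(z)$ differ from those at $z$ by at most $2N\zeta$.

*Part (a).* Take $\alpha=0$ and $\zeta=\epsilon/(16N)$, and apply Lemma 2 with $a_t=3\epsilon/4$ and $b_t=7\epsilon/8$. Suppose that the process is in $V(z_s)$ with $s<t$. The players whom the path moves have regret above $5\epsilon/8$, so by (1) they all fail with probability at least $1/2$. Whichever players redraw, they all land in their sets $V_i(z_{s+1})$ with probability at least $\zeta^d$. The remaining players are in those sets already. So the process follows the path to $V(z_t)\subset\mathcal N_\epsilon$ with probability at least $(\zeta^d/2)^N$, which proves (a).

*Part (b).* We apply Lemma 2 with thresholds that lie slightly below ρ and decrease in time. The moves along the path then require test errors, but these are far more likely than an error at the endpoint. Below, "$T$ large" always refers to a bound that depends only on ε and the size of the game.

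Put $\alpha=\rho/(4K)$ and $\ell=(N+1)^2$. Choose $\delta_{\ell-1}>\dots>\delta_0>0$, in this order, with $\delta_{\ell-1}\le\rho\alpha^N/16$ and so that
$$h_j=\frac{16\delta_j}\rho,\quad g_j=\frac{\delta_j^2}4\qquad\text{satisfy}\qquad\sum_{l<j}h_l\le\frac{g_j}2\quad\text{for all }j<\ell.\tag{4}$$
Note that $g_j\le h_j\le\alpha^N$. Put $\zeta=\delta_0/(2N)$ and $c=(\zeta/2)^d/2$.

Call player $i$ *interior* at a profile $y$ if $y^i\in\Sigma_i^\alpha$. Let $G_j$ be the set of profiles at which the probability that somebody redraws is at most $2e^{-g_jT}$. For $T$ large, (1) gives $G_j\subset\mathcal N_\epsilon$, and the following two facts hold.

(C) *If $D$ is a set of interior players whose regrets at $y$ exceed $\rho-4\delta_j$, then they all fail with probability at least $e^{-h_jT}/2$.*

To see this, let $k_i$ be a best reply of $i\in D$, let $P$ be the law of a pure profile under $y$, and let $E=\{s:s^i=k_i\text{ for all }i\in D\}$. Since $P(E)\ge\alpha^N\ge h_j$,
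$$Q=(1+h_j)P-h_jP(\cdot\mid E)$$
is a probability distribution. On $E$ the difference $\gamma^i(k_i,s^{-i})-\gamma^i(s)$ vanishes for every $i\in D$. Its mean under $Q$ is therefore $(1+h_j)r^i(y)\ge\rho+8\delta_j$. If the rounds were drawn from $Q$, all of $D$ would fail with probability at least $1/2$ for $T$ large, by Hoeffding's inequality. As $Q\le(1+h_j)P$ pointwise, (C) follows.

(D) *If all interior players have regret at most $\rho-\delta_j$ at $y$, and $y\notin G_j$, then some player who is not interior redraws with probability at least $e^{-g_jT}$.*

Indeed, some interior player redraws with probability at most $Ke^{-2g_jT}+N\lambda\le e^{-g_jT}$.

Start the chain at time 0 from any profile σ. We describe a favorable course of events, divided into stages, which stops at the first time $j$ at which the chain is in $G_j$.

Suppose that a stage begins at time $j_0$, and let $I$ be the set of interior players. Apply Lemma 2 to the game among $I$, with the other players held fixed and with
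$$a_t=\rho-3\delta_{j_0+t},\qquad b_t=\rho-2\delta_{j_0+t}.$$
If $I$ is empty, take the path of length zero. Suppose that at time $j=j_0+s$ the players in $I$ are in $V(z_s)$ and the course has not stopped. We require the following of the next transition.

- If the path has not ended, all players whom it moves fail. Every player who redraws lands in $V_i(z_{s+1})$ if it belongs to $I$, and in $\Sigma_i^\alpha$ otherwise.
- If the path has ended, some player outside $I$ redraws, and every player who redraws lands in $\Sigma_i^\alpha$.

In either case, if a player outside $I$ redraws, a new stage begins at time $j+1$ with a strictly larger set of interior players. By (C) in the first case and (D) in the second, the requirement is met with probability at least $ce^{-h_jT}$.

There are at most $N+1$ stages, each occupying at most $N+1$ times. If everyone is interior, (D) shows that the chain is in $G_j$ when the path ends. So the favorable course always stops before time $\ell$.

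Let $p_j$ be the probability that the chain follows this course up to time $j$ without stopping earlier, and let $P^j$ denote the $j$-step transition kernel. Then $p_0=1$, $p_\ell=0$, and
$$p_j\le P^j(\sigma,G_j)+c^{-1}e^{h_jT}p_{j+1}.$$
Iterating and using (4),
$$1\le c^{-\ell}\sum_{j<\ell}e^{g_jT/2}P^j(\sigma,G_j).\tag{5}$$

In each step all players redraw with probability at least $\lambda^N$. By Doeblin's theorem, as in Corollary 1 of [7], the chain has a stationary law π, and its law after $n$ steps is within $(1-\lambda^N)^n$ of π in total variation.

In the stationary chain, entering $G_j$ at a given step is exactly as likely as leaving it, and this probability is at most $2e^{-g_jT}$. Since $G_j\subset\mathcal N_\epsilon$,
$$\int_{\Sigma\setminus\mathcal N_\epsilon}P^j(\sigma,G_j)\,d\pi(\sigma)\le2j\,e^{-g_jT}.$$
Integrating (5) over $\Sigma\setminus\mathcal N_\epsilon$ now gives
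$$\pi(\Sigma\setminus\mathcal N_\epsilon)\le2\ell^2c^{-\ell}e^{-g_0T/2}.$$
None of $\ell$, $c$, $g_0$ depends on the payoffs, so the right side is at most $\epsilon/2$ for $T$ large. For the stated values of $n$, the law of $\sigma_n$ is within $\epsilon/2$ of π, which proves (b). □
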